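\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ray}{\mathrm{Ray}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\shi}{\sigma_{\mathrm{hi}}}
\newcommand{\slo}{\sigma_{\mathrm{lo}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Tight Lower Bounds for Learning\\ Positive Combinations of Generalized Linear Models}
\author{Claude}
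\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F(x)=\sum_{i=1}^k a_i\sigma(w_i\cdot x)$ be a network with non-negative weights $a_i$ and Gaussian input. Using small covers for near-zero sets of polynomials, Diakonikolas and Kane showed that, in dimension $\poly(k)$, one can learn $F$ to error $\eps$ in time $(k/\eps)^{O_d(k^{1/d})}$ whenever the $2d$-th Hermite coefficient of $\sigma$ is nonzero. If $d\approx\log k$ can be used, the time is quasi-polynomial. For the ReLU, this has since been improved to polynomial time.

We show that their general theorem admits no such improvement. For each $d\ge1$ and all $\eps\le k^{-C}$, the Statistical Query complexity for $\sigma(u)=\max(0,u)^{2d}$ is $(1/\eps)^{\Theta_d(k^{1/d})}$. Thus every exponent in their tradeoff is attained. For mixtures of $k$ binary regressions with the Rayleigh link, whose even Hermite coefficients are all nonzero, the complexity is $(1/\eps)^{\Theta(\log k)}$. Under the exponential hardness of Learning with Errors, arbitrary algorithms for these two problems need time $2^{\Omega_d(k^{1/d})}$ and $k^{\Omega(\log k/\log\log k)}$, respectively.

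All the lower bounds come from one construction. We place a high-order finite difference of the odd part of $\sigma$ along a secret great circle, and we mask the even part with small cubature formulas that can be moved through any prescribed point.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

For an activation $\sigma:\R\to\R$, let $\cC_{\sigma,m,k}$ be the class of functions
\[
F(x)=\sum_{i=1}^k a_i\,\sigma(w_i\cdot x),\qquad w_i\in\R^m,\quad \|w_i\|_2=1,\quad a_i\ge0,\quad \sum_i a_i\le1 .
\]
A learner sees examples $(x,y)$ with $x\sim N(0,I)$ and $\E[y\mid x]=F(x)$. With probability $2/3$, it must output some function $H$ with $\|H-F\|_2\le\eps$. Let $c_t$ be the $t$-th normalized Hermite coefficient of $\sigma$. From their theorem on covers for near-zero sets of polynomials, Diakonikolas and Kane derived the following general result.

\begin{theorem}[{\cite[Section 7]{DK20}}]\label{thm:dk}
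Suppose that $\|\sigma\|_4\le M$, that $\|\sigma(v\cdot x)-\sigma(w\cdot x)\|_2\le L\|v-w\|_2$ for all unit vectors $v,w$, and that $\|y-F(x)\|_4\le E$. If $c_{2d}\ne0$, then $\cC_{\sigma,m,k}$ can be learned in time polynomial in
\[
m^{4d}(M+E)^2\,c_{2d}^{-2}\,L^{O(dk^{1/d})}\,(2kmd/\eps)^{O(d^2k^{1/d})}.
\]
\end{theorem}

The exponent $k^{1/d}$ is the dimension of a variety that the algorithm searches exhaustively. It is noted in \cite{DK20} that this dimension bound is sharp. However, that limits only algorithms which enumerate a cover, and later work has found ways around the enumeration. For the ReLU, implicit moment computations give time $\poly(m,k)2^{\poly(1/\eps)}$ \cite{DK24}, and fully polynomial algorithms are now known \cite{DDWZ26,Zhe26}. One might therefore expect the exponent in Theorem~\ref{thm:dk} to be an artifact of its proof.

We prove that it is inherent to the learning problem. Our two running examples are the even powers of the ReLU and the Rayleigh distribution function,
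\[
\relu^{2d}(u)=\max(0,u)^{2d},\qquad \ray(u)=1-\exp(-\max(0,u)^2).
\]
The first shows that $k^{1/d}$ is the correct exponent for every fixed $d$. The second shows that quasi-polynomial complexity can be necessary even when Theorem~\ref{thm:dk} applies with all $d$.

\subsection{Overview of the Approach}

Write $\sigma=\sigma_e+\sigma_o$ for the even and odd parts of $\sigma$. Moving weight from a unit $-v$ to the unit $v$ adds a multiple of $\sigma_o(v\cdot x)$ to a network and leaves its even part unchanged. So the odd part of a positive network can have coefficients of both signs, and we can make it oscillate rapidly in a secret plane. The difficulty is that every unit used in this way also appears, with a positive coefficient, in the even part. This is the information that Theorem~\ref{thm:dk} exploits, and we have to mask it.

Suppose first that $\sigma_e$ is a polynomial of degree $2d$. The even part of $F$ then depends only on the tensor $\sum_i a_iw_i^{\otimes2d}$. We need one tensor with so many short positive decompositions that every direction occurs in one of them. Rotations of a spherical design would do, but the designs supplied by Carath\'eodory's theorem have about $m^{2d}$ points, which would give only the exponent $k^{1/(2d)}$. We give up rotation invariance and use cosets of a finite subgroup of a torus, projected to the cube. These have $O_d(m^d)$ points, all have the same moments up to degree $2d$, and pass through every point of the cube. Hence $k$ units suffice to mask a plane in dimension $m\approx k^{1/d}$.

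If all even coefficients of $\sigma$ are nonzero, exact masking is impossible. In this case we shrink the whole configuration into a cap of radius about $\rho=\eps^{c}$. In dimension $n\approx\log k$, there are formulas of degree $n$ with fewer than $k$ points. When $\sigma_e$ is smooth, they mask the secret up to a Taylor remainder of size $\rho^{\Omega(n)}$. When $\sigma_o$ has a kink, oscillations at scales far below $\rho$ still have norm $\poly(\rho)$, so the learner has to find them.

\subsection{Main Result: Positive Networks that Conceal a Direction}

We consider activations whose odd part is \emph{rough}, meaning that its Hermite tail decays only polynomially. Such an activation has \emph{type $P_d$} if its even part is a polynomial of degree $2d$, and \emph{type $S$} if it is bounded and its even coefficients decay rapidly (see Definition~\ref{def:types}). The function $\relu^{2d}$ has type $P_d$, and $\ray$ has type $S$.

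\begin{theorem}[informal]\label{thm:informal}
Let $n=\Theta(k^{1/d})$ for type $P_d$ and $n=\Theta(\log k)$ for type $S$, and let $\rho\le1/\poly(k)$. The class $\cC_{\sigma,n+1,k}$ contains a network $F_0$, and a network $F_w$ for each unit vector $w\in\R^n$, such that $\|F_w-F_0\|_2\ge\rho^{O(1)}$ for all $w$, while any fixed function of unit norm has correlation only $\rho^{\Omega(n)}$ with $F_w-F_0$, on average over $w$.
\end{theorem}

\noindent The formal statement is Theorem~\ref{thm:main}.

\paragraph{Discussion.}
The starting point of \cite{DK20} is that $k$ points in $\R^m$ satisfy many equations of degree $d$ once $m\gg dk^{1/d}$, so that their moments of order $2d$ reveal where to look. Theorem~\ref{thm:informal} is a converse. For fixed $d$, and in dimension only a constant factor smaller, these moments may exclude no direction at all, and the remaining moments may give no efficient way of finding the right one.

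\subsection{Applications: Lower Bounds for Learning}

The \emph{cost} of a Statistical Query (SQ) algorithm is the larger of its number of queries and its inverse tolerance. The algorithm of Theorem~\ref{thm:dk} uses the data only to estimate correlations $\E[y\psi(x)]$, so its running time also gives an upper bound on the SQ cost. Throughout, $\sigma$ is fixed, and $C$, $c$ and all implied constants are positive and may depend on $\sigma$.

\subsubsection{Activations with a Polynomial Even Part}

\paragraph{Prior Work on Lower Bounds for One-hidden-layer Networks}
Super-polynomial lower bounds for correlational queries were proved in \cite{DKKZ20,GGJKK20}, for networks with weights of both signs. The idea of placing units with alternating signs in a hidden plane comes from \cite{DKKZ20}. There the units are spread around a full circle. We confine them to a short arc, which is what gives the dependence on $\eps$ and makes the cap construction possible. We know of no earlier super-polynomial lower bound for positive combinations of a fixed activation to which Theorem~\ref{thm:dk} applies.

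\begin{theorem}[Optimality of the Exponent $k^{1/d}$]\label{thm:P}
Let $\sigma$ have type $P_d$. For all $k\ge C$ and $\eps\le k^{-C}$ there is an $m\le k$ such that every SQ algorithm learning $\cC_{\sigma,m,k}$ to error $\eps$ has cost at least $(1/\eps)^{ck^{1/d}}$. This holds even if $\|y-F(x)\|_4\le1/k$. For correlational queries it holds with noiseless labels.
\end{theorem}

For $\sigma=\relu^{2d}$ and these parameters, Theorem~\ref{thm:dk} gives $(1/\eps)^{O(k^{1/d})}$. The two bounds agree up to the constant in the exponent. In particular, positive ReLU networks are learnable in polynomial time, while positive squared-ReLU networks have SQ cost $(1/\eps)^{\Theta(k)}$.

\subsubsection{Mixtures of Binary Generalized Linear Models}

If $\sigma$ takes values in $[0,1]$ and $y\in\{0,1\}$, the model is a mixture of $k$ binary regressions with link $\sigma$.

\paragraph{Prior Work on Mixtures of Classifiers}
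The closest result is that of Diakonikolas, Kane and Sun \cite{DKS23}, who use spherical designs to prove SQ lower bounds for mixtures of halfspaces. Their link is odd, so there is no even part to mask, and the designs serve to cancel odd moments. The method of \cite{DK20} does not apply to odd links. We treat links to which it applies in every degree.

\begin{theorem}[Quasi-polynomial Cost is Necessary]\label{thm:S}
Let $\sigma$ have type $S$. For all $k\ge C$ and $\eps\le k^{-C}$ there is an $m=O(\log k)$ such that every SQ algorithm learning $\cC_{\sigma,m,k}$ to error $\eps$ from labels in $\{0,1\}$ has cost at least $(1/\eps)^{c\log k}$.
\end{theorem}

For $\sigma=\ray$, Theorem~\ref{thm:dk} gives running time $(1/\eps)^{O(\log^2k)}$ in this range. Proposition~\ref{prop:upper} shows that the SQ cost is $(1/\eps)^{O(\log k)}$, so Theorem~\ref{thm:S} is also tight.

\subsubsection{Hardness for Arbitrary Algorithms}

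\paragraph{Prior Work on Lattice-based Hardness}
The continuous version \cite{BRST21} of Learning with Errors (LWE) has been used to prove hardness for periodic neurons of growing frequency \cite{SZB21}, and for ReLU networks with biases and signed weights \cite{LZZ24}. We borrow two known ideas. One is to turn LWE samples into Gaussian ones \cite{GVV22}. The other is to trade dimension for modulus by packing several coordinates of the secret into one \cite{BLPRS13}. We give a self-contained proof that does both at once.

\begin{theorem}[Hardness under LWE]\label{thm:lwe}
Suppose that LWE in dimension $N$ with polynomial modulus requires time $2^{\Omega(N)}$ (Assumption~\ref{ass:lwe}). For $\eps=k^{-C}$, every algorithm for the noisy problem of Theorem~\ref{thm:P} with $\sigma=\relu^{2d}$ needs time $2^{\Omega(k^{1/d})}$. Every algorithm for the problem of Theorem~\ref{thm:S} with $\sigma=\ray$ needs time $k^{\Omega(\log k/\log\log k)}$.
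\end{theorem}

\paragraph{Additional Discussion.}
All three theorems allow improper hypotheses. They have the following limitations. The noise in Theorem~\ref{thm:P} depends on $x$, as Theorem~\ref{thm:dk} permits; for independent Gaussian noise we obtain only the correlational bound. Our constants depend on $d$, so we make no claim about the factor $d^2$ in Theorem~\ref{thm:dk}. Finally, the exponents in Theorem~\ref{thm:lwe} fall short of the SQ exponents by factors of $\log k$ and $\log\log k$, respectively.

\subsection{Organization}

Section~\ref{sec:prelims} contains definitions and basic facts. Section~\ref{sec:main} gives the main construction. Section~\ref{sec:sq} derives the SQ bounds, and Section~\ref{sec:lwe} gives the reduction from LWE. Two routine proofs appear in the Appendix.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation and Model.}
Norms and inner products of functions refer to the standard Gaussian measure, whose univariate density is $\phi$. Those of tensors are entrywise. We write $\log$ for $\log_2$. An SQ algorithm \cite{Kea98} adaptively chooses functions $Q(x,y)\in[-1,1]$ and receives $\E[Q(x,y)]$ up to an adversarial error of at most $\tau$, the \emph{tolerance}. A \emph{correlational} query asks for $\E[y\psi(x)]$, where $\|\psi\|_2\le1$.

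\subsection{Tools from Hermite Analysis}

Let $h_t$ be the normalized Hermite polynomials and $\hat f(t)=\langle f,h_t\rangle$. For unit vectors $v,v'$ we have $\langle h_s(v\cdot x),h_t(v'\cdot x)\rangle=\delta_{s,t}(v\cdot v')^t$. Hence, for a finitely supported signed measure $\mu$ on the unit sphere,
\begin{equation}\label{eq:parseval}
\Big\|\int f(v\cdot x)\,d\mu(v)\Big\|_2^2=\sum_{t\ge0}\hat f(t)^2\,\Big\|\int v^{\otimes t}\,d\mu(v)\Big\|_2^2 .
\end{equation}

\begin{definition}\label{def:types}
Suppose that, for some constant $A\ge1$,
\begin{equation}\label{eq:rough}
\sum_{t\ge T,\ t\text{ odd}}c_t^2\ge T^{-A}\qquad\text{for all }T\ge A .
\end{equation}
We say that $\sigma$ has \emph{type $P_d$} if, in addition, $\sigma_e$ is a polynomial of degree $2d\ge2$ and $|\sigma(u)|\le A(1+|u|)^A$. We say that it has \emph{type $S$} if, in addition to \eqref{eq:rough}, it takes values in $[0,1]$ and $|c_t|\le A\exp(-t^{1/A})$ for all even $t$.
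\end{definition}

\begin{fact}\label{fact:examples}
The activation $\relu^{2d}$ has type $P_d$. The activation $\ray$ has type $S$ and satisfies $|c_{2j}|\ge3^{-j}/4$ for all $j\ge1$. In both cases there is an odd $p\ge3$ such that the distributional derivative $\sigma_o^{(p)}$ equals $\alpha\delta_0+g$, where $\alpha\ne0$ and $g$ is even, bounded and integrable.
\end{fact}

\noindent The proof is in Appendix~\ref{app:examples}.

\subsection{Tools from Linear Algebra}

Let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$, and identify $\R^n$ with $e_0^\perp$. For a unit vector $w\in\R^n$ and $\theta\in\R$, put
\[
\Phi(\theta w)=\cos\theta\;e_0+\sin\theta\;w .
\]
This defines a map from $\R^n$ to the unit sphere of $\R^{n+1}$. For $0\le j\le n$, let $\beta_j=(-1)^j\binom nj2^{-n}$, so that $\sum_j|\beta_j|=1$. The next lemma is proved in Appendix~\ref{app:taylor}.

\begin{lemma}\label{lem:taylor}
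Let $t\ge0$ be an integer.
\begin{itemize}
\item[(i)] There is a tensor-valued polynomial $P_t$ on $\R^n$, of degree less than $n$, such that $\|\Phi(u)^{\otimes t}-P_t(u)\|_2\le(t\|u\|_2)^n/n!$ for all $u$.
\item[(ii)] For a unit vector $w$, $\theta\in\R$ and $\omega>0$, we have $\|\sum_j\beta_j\Phi((\theta+j\omega)w)^{\otimes t}\|_2\le(t\omega)^n$.
\end{itemize}
\end{lemma}

\section{Main Construction}\label{sec:main}

In all our lower bounds, $m=n+1$ and
\begin{equation}\label{eq:n}
m=\Big\lfloor\tfrac12\big(k/(24d^2)\big)^{1/d}\Big\rfloor\quad\text{for type }P_d,\qquad
n=\big\lfloor\tfrac14\log k\big\rfloor\quad\text{for type }S .
\end{equation}
We assume that $k\ge C_0$ and $0<\rho\le k^{-C_0}$, where $C_0$ is sufficiently large in terms of $\sigma$. Thus $n$ exceeds any constant we need, and $1/\rho$ exceeds any polynomial in $k$ that we need. Expectations over $w$ refer to the uniform distribution on the unit sphere of $\R^n$.

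Set $\omega=\rho^7$ and $D=\rho^{-6}$. For a unit vector $w\in\R^n$ and $0\le j\le n$, define
\[
\theta_j=\rho/2+j\omega\in[\rho/2,\rho],\qquad v_j=v_j(w)=\Phi(\theta_jw).
\]
For a univariate function $f$, let $(\Delta_wf)(x)=\sum_j\beta_jf(v_j\cdot x)$. The function that we hide is $G_w=\Delta_w\sigma_o$.

\begin{theorem}\label{thm:main}
Let $\sigma$ have type $P_d$ or $S$. There are networks $F_0$ and $F_{w,\kappa}$ in $\cC_{\sigma,m,k}$, for all unit vectors $w\in\R^n$ and all $\kappa\in[0,1]$, with the following properties.
\begin{itemize}
\item[(i)] $\|F_{w,\kappa}-F_0-\kappa\rho G_w\|_2\le\rho^{n/2}$. For type $P_d$, we have $F_{w,\kappa}=F_0+\kappa\rho G_w$ identically.
\item[(ii)] $\|G_w\|_2\ge\rho^{8A}$.
\item[(iii)] $\E_w|\langle\psi,F_{w,\kappa}-F_0\rangle|\le\rho^{n/3}\|\psi\|_2$ for every square-integrable $\psi$.
\end{itemize}
\end{theorem}

\paragraph{Proof Overview.}
Section~\ref{ssec:odd} shows that $G_w$ has large norm and small correlations. Section~\ref{ssec:cubature} builds the cubature formulas. Section~\ref{ssec:even} uses them to include the $v_j$ in a positive measure whose even contribution is nearly independent of $w$, and then assembles the networks.

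\subsection{The Odd Part}\label{ssec:odd}

By \eqref{eq:parseval} and Lemma~\ref{lem:taylor}(ii), the part $f^{\le D}$ of $f$ of Hermite degree at most $D$ satisfies
\begin{equation}\label{eq:low}
\|\Delta_wf^{\le D}\|_2\le(D\omega)^n\|f\|_2=\rho^n\|f\|_2 .
\end{equation}

\begin{lemma}\label{lem:norm}
For every $w$, we have $\|G_w\|_2\ge\rho^{8A}$.
\end{lemma}

\begin{proof}
We have $v_i\cdot v_j=\cos((i-j)\omega)$, which lies between $0$ and $\exp(-(i-j)^2\omega^2/2)$. If $t\ge4/\omega^2$, the off-diagonal entries in each row of the Gram matrix of the $v_j^{\otimes t}$ therefore sum to at most $2\sum_{l\ge1}e^{-2l^2}<1/2$. For such $t$,
\[
\Big\|\sum_j\beta_jv_j^{\otimes t}\Big\|_2^2\ge\frac12\sum_j\beta_j^2\ge\frac1{2m}.
\]
By \eqref{eq:parseval} and \eqref{eq:rough}, $\|G_w\|_2^2\ge(\rho^{14}/4)^A/(2m)\ge\rho^{16A}$.
\end{proof}

\begin{lemma}\label{lem:corr}
For every $\psi$, we have $\E_w|\langle\psi,G_w\rangle|=O(\rho^{(n-1)/2})\|\psi\|_2$.
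\end{lemma}

\begin{proof}
Let $f=\sigma_o-\sigma_o^{\le D}$. By \eqref{eq:low} and $\sum_j|\beta_j|=1$, it suffices to prove the bound for $g_w(x)=f(v_j(w)\cdot x)$ in place of $G_w$, for each fixed $j$. We have
\[
|\langle g_w,g_{w'}\rangle|\le\|\sigma\|_2^2\,\big(v_j(w)\cdot v_j(w')\big)^D,\qquad
v_j(w)\cdot v_j(w')=1-\tfrac12\sin^2\theta_j\,\|w-w'\|_2^2\in[0,1].
\]
Note that $\sin\theta_j\ge\rho/4$. So if $\|w-w'\|_2>\rho$, the $D$-th power is at most $\exp(-\rho^{-2}/32)\le\rho^n$. The event $\|w-w'\|_2\le\rho$ has probability at most $\rho^{n-1}$, because the corresponding cap has smaller area than a sphere of radius $\rho$. Thus $\E_{w,w'}|\langle g_w,g_{w'}\rangle|=O(\rho^{n-1})$. With $s_w=\sign\langle\psi,g_w\rangle$, Cauchy--Schwarz gives
\[
\E_w|\langle\psi,g_w\rangle|=\langle\psi,\E_w[s_wg_w]\rangle\le\|\psi\|_2\,\big(\E_{w,w'}|\langle g_w,g_{w'}\rangle|\big)^{1/2}.\qedhere
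\]
\end{proof}

\subsection{Cubature Through a Prescribed Point}\label{ssec:cubature}

Let $Z\in[-1,1]^r$ have independent coordinates, each the cosine of a uniform angle. A \emph{rule of degree $s$ through $z$} is a finite list of points of $[-1,1]^r$, one of which is $z$, over which every polynomial $P$ of degree at most $s$ has average $\E[P(Z)]$. The subgroups in the next proof are standard. Part (i) follows Kuperberg's constructions of cubature formulas from lattices and codes \cite{Kup06a,Kup06b}, and part (ii) is a random lattice rule \cite{SJ94}. What matters for us is that they can be translated.

\begin{lemma}\label{lem:rules}
Through every $z\in[-1,1]^r$ there is
\begin{itemize}
\item[(i)] a rule of degree $2d$ with at most $(2d+1)(2r)^d$ points, provided that $r\ge d$;
\item[(ii)] a rule of degree $r$ with at most $2\cdot8^r$ points.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z_j=\cos(2\pi\alpha_j)$. Suppose that $\varphi$ is a homomorphism from a finite abelian group $\Gamma$ to $(\R/\Z)^r$, and that $\gamma\cdot\varphi$ is not identically zero for any nonzero $\gamma\in\Z^r$ with $\|\gamma\|_1\le s$. Then each corresponding character of the torus averages to zero over the points $\alpha+\varphi(g)$, $g\in\Gamma$. A polynomial of degree at most $s$ in the cosines is a constant plus a combination of these characters. So the points $\big(\cos2\pi(\alpha_j+\varphi_j(g))\big)_{j\le r}$ form a rule of degree $s$ through $z$.

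For (i), take a prime $\ell\in(r,2r]$, let $\Gamma=\Z_{2d+1}\times\Z_\ell^d$, and put
\[
\varphi_j(g)=\frac{g_0}{2d+1}+\frac{g_1j+\dots+g_dj^d}{\ell}.
\]
Suppose that $\|\gamma\|_1\le2d$ and $\gamma\cdot\varphi=0$. Then $\sum_j\gamma_j$ is divisible by $2d+1$, so it is zero. The positive and negative parts of $\gamma$ therefore define two multisets in $\mathbb F_\ell$ of the same size, at most $d$, and their first $d$ power sums agree. Since $\ell>d$, Newton's identities show that the multisets are equal. They are also disjoint, so $\gamma=0$.

For (ii), there are at most $2^r\binom{2r}r\le8^r$ vectors $\gamma$ to consider. Take a prime $\ell\in(8^r,2\cdot8^r]$ and a uniform $u\in\Z_\ell^r$. Each nonzero $\gamma$ has $\gamma\cdot u=0$ with probability $1/\ell$, so some $u$ avoids all of these events. Let $\Gamma=\Z_\ell$ and $\varphi(g)=gu/\ell$.
\end{proof}

\subsection{Masking the Even Part}\label{ssec:even}

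\begin{proposition}\label{prop:mask}
For each $w$ there is a probability measure $\nu_w$ on the unit sphere of $\R^m$, with at most $k/2$ atoms, such that:
\begin{itemize}
\item[(a)] $\nu_w(\{v_j\})\ge\rho|\beta_j|$ for all $j$.
\item[(b)] The functions $\bar F_w(x)=\int\sigma_e(v\cdot x)\,d\nu_w(v)$ satisfy $\|\bar F_w-\bar F_{w'}\|_2\le\rho^{n/2}$ for all $w,w'$. For type $P_d$ they are all equal.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Type $P_d$.} Put $K=(2d+1)(2m)^d$ and $\lambda=1/(Km^d)$. Given a unit vector $v\in\R^m$, take a rule $z_1,\dots,z_{K'}$ of degree $2d$ through $v$, with $K'\le K$. Let $\mu_v$ give mass $\|z_l\|_2^{2d}/(K'\,\E\|Z\|_2^{2d})$ to $z_l/\|z_l\|_2$, omitting any $z_l=0$. For every homogeneous polynomial $P$ of degree $2d$,
\begin{equation}\label{eq:fixed}
\int P\,d\mu_v=\frac{\E[P(Z)]}{\E\|Z\|_2^{2d}},
\end{equation}
which does not depend on $v$. Taking $P=\|\cdot\|_2^{2d}$ shows that $\mu_v$ is a probability measure. Its mass at $v$ is at least $\lambda$.

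Using a separate rule for each $v_j$ would cost an extra factor of $m$. We avoid this by using the fact that the $v_j$ lie on one circle. Let $\pi_\theta$ be the uniform measure on the $d+1$ points $\Phi\big((\theta+\frac{l\pi}{d+1})w\big)$, $0\le l\le d$. For $P$ as above, $P(\Phi(\theta w))$ is a trigonometric polynomial of degree at most $d$ in $2\theta$, and $\int P\,d\pi_\theta$ is its constant term. In particular, this integral does not depend on $\theta$. Define
\[
\nu_w=\Big(\int\mu_v\,d\pi_0(v)-\lambda\pi_0\Big)+\lambda\sum_j|\beta_j|\,\pi_{\theta_j}.
\]
The measure in parentheses is non-negative, so $\nu_w$ is a probability measure. By \eqref{eq:n}, it has at most $(d+1)(K+m)\le12d^2(2m)^d\le k/2$ atoms. Its mass at $v_j$ is at least $\lambda|\beta_j|/(d+1)\ge|\beta_j|/k^2$, which gives (a). Moreover, $\int P\,d\nu_w$ equals the right side of \eqref{eq:fixed}. For fixed $x$, the function $v\mapsto\sigma_e(v\cdot x)$ agrees on the sphere with a homogeneous polynomial of degree $2d$, obtained by multiplying its lower terms by powers of $\|v\|_2^2$. This gives (b).

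\emph{Type $S$.} For each $j$, take a rule of degree $n$ through $\theta_jw/\rho\in[-1,1]^n$ with at most $2\cdot8^n$ points. Let $\mu_j$ be the image of the uniform measure on this rule under $z\mapsto\Phi(\rho z)$, and set
\begin{equation}\label{eq:nuS}
\nu_w=\frac12\sum_j|\beta_j|\,\mu_j+\frac1{2m}\sum_{i=0}^n\delta_{e_i}.
\end{equation}
(The second sum is needed only in Section~\ref{sec:lwe}.) There are at most $m(2\cdot8^n+1)\le k/2$ atoms, and the mass at $v_j$ is at least $|\beta_j|/(4\cdot8^n)$. This gives (a).

By Lemma~\ref{lem:taylor}(i), the tensor $\int v^{\otimes t}d\mu_j$ is within $(t\rho\sqrt n)^n/n!\le(t\rho)^n$ of $\E[P_t(\rho Z)]$, which depends on neither $j$ nor $w$. We apply \eqref{eq:parseval} and the inequality $t^{2n}\exp(-t^{1/A})\le(2An)^{2An}$ to get
\[
\|\bar F_w-\bar F_{w'}\|_2^2\le\sum_{t\text{ even}}c_t^2(t\rho)^{2n}
\le A^2\big(\rho(2An)^A\big)^{2n}\sum_{t\ge0}\exp(-t^{1/A})\le\rho^n.\qedhere
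\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu=\kappa\rho\sum_j\beta_j\delta_{v_j}$. By Proposition~\ref{prop:mask}(a), both $\nu_w+\mu$ and $\nu_w-\mu$ are non-negative measures on the support of $\nu_w$. Define
\[
F_{w,\kappa}(x)=\frac12\int\sigma(v\cdot x)\,d(\nu_w+\mu)(v)+\frac12\int\sigma(-v\cdot x)\,d(\nu_w-\mu)(v).
\]
This network has at most $k$ units, and its weights are non-negative and sum to $1$. It equals $\bar F_w+\kappa\rho G_w$. Let $F_0=F_{e_1,0}=\bar F_{e_1}$. Then (i) is Proposition~\ref{prop:mask}(b), and (ii) is Lemma~\ref{lem:norm}. Property (iii) follows from (i) and Lemma~\ref{lem:corr}.
\end{proof}

\section{Statistical Query Complexity}\label{sec:sq}

\subsection{Setup}\label{ssec:setup}

Given $\eps\le k^{-C}$, define $\rho$ by $\eps=\rho^{16A+2}$. For large $C$ we have $\rho\le k^{-C_0}$, so Theorem~\ref{thm:main} applies. Our labels take two values $y_-(x)<y_+(x)$, which do not depend on $w$ or $\kappa$:
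\[
y_\pm(x)=F_0(x)\pm\rho A(1+\|x\|_2)^A\quad\text{for type }P_d,\qquad y_-=0,\ y_+=1\quad\text{for type }S .
\]
In both cases $y_+-y_-\ge\rho$ and $y_-\le F_{w,\kappa}\le y_+$. So there is a unique distribution $\mathcal D_{w,\kappa}$ with $x\sim N(0,I)$, $y\in\{y_-(x),y_+(x)\}$ and $\E[y\mid x]=F_{w,\kappa}(x)$. For type $P_d$, its noise has $L_4$-norm $O(\rho m^{A/2})\le1/k$.

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorems~\ref{thm:P} and~\ref{thm:S}]
Write $F_w=F_{w,1}$. We show that no algorithm of cost at most $B=\rho^{-n/8}$ learns all of the $F_w$. By \eqref{eq:n}, this proves both theorems.

For a query $Q$, let $\psi=\big(Q(x,y_+)-Q(x,y_-)\big)/(y_+-y_-)$, so that $\|\psi\|_2\le2/\rho$. Under $\mathcal D_{w,1}$,
\[
\E[Q(x,y)]=\Big(\E[Q(x,y_-)]+\langle\psi,F_0-y_-\rangle\Big)+\langle\psi,F_w-F_0\rangle .
\]
Call the term in parentheses the \emph{default answer}. It does not depend on $w$. For a correlational query $\psi$, the same decomposition holds with default answer $\langle\psi,F_0\rangle$, with or without noise. The oracle gives the default answer whenever it is within tolerance, and the true value otherwise.

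Fix the random bits of the algorithm and run it on the default answers. This determines at most $B$ queries and a hypothesis $H$, all independent of $w$. Now choose $w$ uniformly. By Theorem~\ref{thm:main}(iii) and Markov's inequality, some default answer is off by more than $1/B$ with probability at most $2B^2\rho^{n/3-1}$. Outside this event, the actual run outputs $H$.

Suppose that $\|H-F_w\|_2\le\eps$. Since $\|F_w-F_0\|_2\ge\rho^{8A+1}-\rho^{n/2}\ge3\eps$, we have $\|H-F_0\|_2\ge2\eps$. The fixed function $\psi_*=(H-F_0)/\|H-F_0\|_2$ then satisfies $\langle\psi_*,F_w-F_0\rangle\ge\eps$. By Theorem~\ref{thm:main}(iii), this has probability at most $\rho^{n/3}/\eps$. Altogether, the algorithm succeeds with probability at most $2\rho^{n/12-1}+\rho^{n/3-16A-2}<1/2$.
\end{proof}

\subsection{A Matching Upper Bound}

To see that Theorem~\ref{thm:S} is tight, we follow the template of \cite{DK20} with $d=\Theta(\log k)$. At this degree, the size of the cover can be bounded by the familiar fact that a perturbed identity matrix has large rank (see \cite{Alo09}). We bound the SQ cost only, and not the running time.

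\begin{proposition}\label{prop:upper}
Let $\sigma:\R\to[0,1]$ be Lipschitz, with $|c_{2j}|\ge2^{-O(j)}$ for all $j\ge1$. For all $m\ge1$, $k\ge2$ and $\eps\le1/2$, the class $\cC_{\sigma,m,k}$ can be learned from labels in $\{0,1\}$ with SQ cost $(mk/\eps)^{O(\log k)}$.
\end{proposition}

\begin{proof}
It suffices to achieve error $O(\eps)$. Let $s=\lceil16\ln(4k)\rceil$, $d=2s$ and $\delta=(\eps^2/\sqrt m)^s/(8k)$. View $M=\sum_ia_iw_i^{\otimes2d}$ as a positive semidefinite matrix on $(\R^m)^{\otimes d}$ of rank at most $k$. For a multi-index with $|\alpha|=2d$,
\[
\E\Big[y\prod_lh_{\alpha_l}(x_l)\Big]=c_{2d}\sqrt{(2d)!/\alpha!}\;\sum_ia_iw_i^\alpha .
\]
After truncation at height $2/\eta$, one query of tolerance $\eta^2/4$ estimates the left side to within $\eta$. Within the stated cost, we thus obtain a symmetric matrix that is $\delta^2\eps/(2k)$-close to $M$ in operator norm. Let $W$ be the span of its top $k$ eigenvectors. By Weyl's inequality, $z^TMz\le\delta^2\eps/k$ for all unit $z\perp W$. So every $w_i$ with $a_i\ge\eps/k$ lies in the set $X$ of unit vectors $v$ for which $v^{\otimes d}$ is within distance $\delta$ of $W$.

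Equip $X$ with the pseudometric $\sqrt{1-(u\cdot v)^2}=\|uu^T-vv^T\|_2/\sqrt2$. We claim that a subset of diameter at most $r\in[\eps,1]$ cannot contain $k+1$ points $u_i$ with pairwise distances greater than $r/4$. Otherwise, let $B_i=I-(I-u_iu_i^T)/r^2$, whose entrywise norm is at most $\sqrt m/\eps^2$. The number $\langle B_i^{\otimes s},u_j^{\otimes d}\rangle=(u_j^TB_iu_j)^s$ equals $1$ for $i=j$. For $i\ne j$ it lies between $0$ and $(15/16)^s\le1/(4k)$. Replacing each $u_j^{\otimes d}$ by its projection onto $W$ changes these numbers by at most $1/(8k)$. The resulting matrix of order $k+1$ is strictly diagonally dominant and has rank at most $k$, a contradiction.

Every such subset is therefore a union of $k$ sets of diameter at most $r/2$. By iteration, $X$ is a union of $k^{\lceil\log(1/\eps)\rceil}$ sets of diameter at most $\eps$. Take one point from each set, together with its negative. Then $F$ is $O(\eps)$-close to a non-negative combination, of total weight at most $1$, of the corresponding units $\sigma(v\cdot x)$. Query each $\E[y\sigma(v\cdot x)]$ with tolerance $\eps^2$. This determines $\|H-F\|_2^2-\|F\|_2^2$ to within $2\eps^2$ for every such combination $H$, and we output a minimizer.
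\end{proof}

\section{Hardness from Learning with Errors}\label{sec:lwe}

\subsection{Setup}

Let $q$ be the least prime exceeding $N^3$, and let $\chi(z)\propto\exp(-\pi z^2/N^2)$ for $z\in\Z$. In the problem $\mathrm{LWE}_N$, one receives independent pairs $(a,b)$ with $a$ uniform in $\Z_q^N$. In the \emph{planted} case, $b=a\cdot s+\zeta \bmod q$, where $s\sim\chi^N$ is drawn once and $\zeta\sim\chi$ is fresh. In the \emph{null} case, $b$ is uniform and independent of $a$. This is Regev's problem \cite{Reg09} in the normal form of \cite{ACPS09}. The best known algorithms take time exponential in $N$.

\begin{assumption}\label{ass:lwe}
Distinguishing the two cases of $\mathrm{LWE}_N$ with advantage $1/2$ requires time $2^{\Omega(N)}$.
\end{assumption}

In this section $\sigma$ is $\relu^{2d}$ or $\ray$, and we keep the notation of Section~\ref{ssec:setup}. The running time $T$ of a learner also bounds the time needed to evaluate its hypothesis. Such a learner reads at most $T$ bits of its examples. Each real quantity below, including $F_0(x)$, is explicit and can be computed to the required precision in time $\poly(T/\eps)$. As usual, we describe the reduction in exact arithmetic.

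\begin{proposition}\label{prop:reduction}
Let $N=n\ell$ for an integer $\ell\ge1$ with $q^\ell\le1/\rho$. Suppose that an algorithm learns $F_{w,\kappa}$ to error $\eps$ from $\mathcal D_{w,\kappa}$, for all $w$ and $\kappa$, in time $T\le\rho^{-n/8}$. Then $\mathrm{LWE}_N$ can be solved with advantage $1/2$ in time $\poly(T/\eps)$.
\end{proposition}

The plan is to write $G_w$ as an average of high-frequency waves, and to obtain an unbiased estimate of one wave from each LWE sample. Since the label takes only two values, getting its mean right is enough to get its distribution right.

\subsection{Removing Low Frequencies}

Take $p,\alpha,g$ from Fact~\ref{fact:examples}. Let $\eta(\xi)=\alpha+\int g(u)\cos(\xi u)\,du$, which is bounded. Put $\xi_0=\rho^{-3}/4$ and
\[
f(\xi)=\frac{(-1)^{(p-1)/2}\,\eta(\xi)}{\pi\xi^p},\qquad \shi(u)=\int_{\xi_0}^\infty f(\xi)\sin(\xi u)\,d\xi .
\]

\begin{lemma}\label{lem:high}
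For every $w$, we have $\|G_w-\Delta_w\shi\|_2=O(\rho^n)$.
\end{lemma}

\begin{proof}
Let $\slo=\sigma_o-\shi$, so that $\|\slo\|_2=O(1)$. By Fourier inversion,
\[
\slo^{(p)}(u)=\frac1\pi\int_0^{\xi_0}\eta(\xi)\cos(\xi u)\,d\xi .
\]
Hence $|\slo^{(t)}|\le\xi_0^t$ for all $t\ge p$. The $t$-th Hermite coefficient of $\slo$ is $\E[\slo^{(t)}]/\sqrt{t!}$. For $t>D=16\xi_0^2$, its absolute value is thus at most $(e\xi_0^2/t)^{t/2}\le2^{-t}$. Together with \eqref{eq:low}, this gives $\|\Delta_w\slo\|_2=O(\rho^n+2^{-D})=O(\rho^n)$.
\end{proof}

\subsection{Simulating One Example}

Index the coordinates of $a$ and $s$ by pairs $(i,l)$ with $1\le i\le n$ and $0\le l<\ell$. With probability $1-O(1/N)$, we have $s\ne0$ and $\|s\|_1\le q/5$. We fix such an $s$. Define $s'\in\Z^n$ by $s'_i=\sum_ls_{il}q^l$. Then $1\le\|s'\|_2\le q^\ell\le1/\rho$. The hidden direction will be $w=s'/\|s'\|_2$.

Write $\ee(z)=\exp(2\pi\sqrt{-1}\,z)$ and $J=(q-1)/2$. Let $\cK(z)=\sum_{|u|<J}(1-|u|/J)\,\ee(uz)$ be the Fej\'er kernel, which satisfies $0\le\cK\le J$. Given a guess $r\in[1,1/\rho]$ for $\|s'\|_2$, we transform a sample $(a,b)$ into a pair $(x,Y)$ as follows.

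\begin{enumerate}
\item Draw $j$ with probability $|\beta_j|$, and draw $\xi$ with density $\xi_0/\xi^2$ on $[\xi_0,\infty)$. Put $\gamma=\xi\sin\theta_j/(2\pi r)$.
\item Draw $x_0\sim N(0,1)$. Independently for $1\le i\le n$, draw $x_i$ with density proportional to
\begin{equation}\label{eq:density}
\phi(x_i)\prod_{l=0}^{\ell-1}\cK\big(a_{il}/q-q^l\gamma x_i\big).
\end{equation}
\item Output $x$ and $Y=(-1)^j\,\xi_0^{-1}\xi^2f(\xi)\,\sin\big(\xi x_0\cos\theta_j+2\pi b/q\big)$.
\end{enumerate}

Since $p\ge3$, we always have $|Y|=O(\xi_0^{-2})\le\rho^5$.

\begin{lemma}\label{lem:simulate}
This procedure runs in expected time $\poly(1/\rho)$. In the null case, $\E[Y\mid x]=0$. In the planted case with $r=\|s'\|_2$, the law of $(x,Y)$ is within total variation distance $\rho^n$ of an \emph{ideal} law under which $|Y|\le\rho^5$, $x\sim N(0,I)$ and
\[
\E[Y\mid x]=\kappa\,(\Delta_w\shi)(x),
\]
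where $\kappa\in[1/4,1]$ depends only on $s$.
\end{lemma}

\begin{proof}
The null case is immediate, because $b$ is uniform and independent of $(x,j,\xi)$.

Let $Z_i$ be the integral of \eqref{eq:density}, and expand each kernel. The term indexed by $(u_0,\dots,u_{\ell-1})$ has absolute value at most $\exp\big(-2\pi^2\gamma^2(\sum_lu_lq^l)^2\big)$, and the zero index contributes $1$. Since $|u_l|<q/2$, distinct indices give distinct integers $\sum_lu_lq^l$. Also $\gamma\ge1/(32\pi\rho)$. Therefore
\[
|Z_i-1|\le3\exp(-\rho^{-2}/512)\le\rho^{2n}.
\]
In particular, rejection sampling from $\phi$ accepts with probability $Z_i/J^\ell\ge\rho/2$, which bounds the running time.

For the ideal law, given $(j,\xi)$, we give $(a,x_1,\dots,x_n)$ the joint density equal to $q^{-N}$ times the product of the expressions \eqref{eq:density}, and we leave the rest of the experiment unchanged. For an integer $z$ with $|z|<J$, any real $\vartheta$, and a uniform $a_0\in\Z_q$,
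\begin{equation}\label{eq:fejer}
\E_{a_0}\big[\cK(a_0/q-\vartheta)\,\ee(za_0/q)\big]=(1-|z|/J)\,\ee(z\vartheta).
\end{equation}
The case $z=0$ shows that the ideal law is a probability distribution, under which $x$ is standard Gaussian and independent of $(j,\xi)$. Its likelihood ratio to the actual law is $\prod_iZ_i$, which is within $\rho^n$ of $1$. Applying \eqref{eq:fejer} with $z=s_{il}$ in each coordinate gives
\[
\E[\ee(b/q)\mid x,j,\xi]=\kappa\,\ee(\gamma\,s'\cdot x),\qquad
\kappa=\E[\cos(2\pi\zeta/q)]\prod_{i,l}\Big(1-\frac{|s_{il}|}J\Big).
\]
The first factor of $\kappa$ is at least $1/2$, and the product is at least $1-\|s\|_1/J\ge1/2$. Finally, $2\pi\gamma s'=\xi\sin\theta_j\,w$, so
\[
\E[Y\mid x,j,\xi]=\kappa\,(-1)^j\,\xi_0^{-1}\xi^2f(\xi)\,\sin(\xi\,v_j\cdot x).
\]
Averaging over $j$ and $\xi$ completes the proof.
\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
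For each integer value of $r^2$ in $[1,\rho^{-2}]$, do the following. Generate $T$ pairs $(x,Y)$. For each pair, draw $y\in\{y_-(x),y_+(x)\}$ with mean $F_0(x)+\rho Y$; if this number is out of range, set $y=y_-(x)$. Run the learner for $T$ steps on the examples $(x,y)$ to get $H$. Using fresh pairs, estimate
\[
\Theta=\E\big[Y\,\sign(H(x)-F_0(x))\big]
\]
to within $\eps$, with failure probability $\rho^3$. Answer ``planted'' if some estimate is at least $2\eps$. The total time is $\poly(T/\eps)$. In the null case $\Theta=0$ for every $r$, so we err with probability at most $\rho$.

Now consider the planted case with the correct $r$, under the ideal law. We first check that the mean is almost always in range. For $\relu^{2d}$ it always is, since $|Y|\le1$. For $\ray$, we have $\sigma_e(u)=(1-e^{-u^2})/2$, so \eqref{eq:nuS} gives
\[
\frac{1-\exp(-\|x\|_\infty^2)}{4m}\le F_0(x)\le\frac12 .
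\]
Thus $F_0(x)\ge\rho^3>|\rho Y|$ unless $\|x\|_\infty<\rho$, an event of probability at most $\rho^m$.

Outside this event, $\E[y\mid x]=F_0+U$, where $U=\kappa\rho\,\Delta_w\shi$. By Theorem~\ref{thm:main}(i) and Lemma~\ref{lem:high},
\[
\|F_0+U-F_{w,\kappa}\|_2=O(\rho^{n/2}).
\]
The total variation distance between two laws on $\{y_-,y_+\}$ is the difference of their means divided by $y_+-y_-\ge\rho$. By Lemma~\ref{lem:simulate}, each actual example is therefore within distance $\rho^{n/3}$ of $\mathcal D_{w,\kappa}$. Since $T\le\rho^{-n/8}$, with probability $2/3-o(1)$ the learner returns an $H$ with $\|H-F_0-U\|_2\le2\eps$.

For such an $H$, under the ideal law,
\[
\rho\,\Theta=\langle U,\sign(H-F_0)\rangle\ge\|H-F_0\|_1-2\eps\ge\|U\|_1-4\eps .
\]
We have $\|U\|_\infty\le\rho^6$ because $|Y|\le\rho^5$. By Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:high}, $\|U\|_2\ge\rho^{8A+1}/8$. So $\|U\|_1\ge\|U\|_2^2/\|U\|_\infty\ge\eps/(64\rho^6)\ge8\eps$. Hence $\Theta\ge4\eps$ under the ideal law, and $\Theta\ge3\eps$ under the actual law. The advantage of the test is $2/3-o(1)$.
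\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $\eps=k^{-C}$, with $C$ large enough that $\rho\le k^{-C_0}$ and $\rho\le k^{-7}$. If $T>\rho^{-n/8}$, both bounds already hold. Otherwise we apply Proposition~\ref{prop:reduction}.

For $\relu^{2d}$, take $\ell=1$. Then $q\le2n^3\le1/\rho$ and $N=\Theta(k^{1/d})$. For $\ray$, take $\ell=\lfloor\log k/\log\log k\rfloor$. Then $q\le\log^7k$, so $q^\ell\le k^7\le1/\rho$, and $N=\Theta(\log^2k/\log\log k)$. In both cases Assumption~\ref{ass:lwe} gives $\poly(Tk)\ge2^{\Omega(N)}$. Since $N/\log k\to\infty$, it follows that $T\ge2^{\Omega(N)}$.
\end{proof}

\appendix

\section{Deferred Proofs}

\subsection{Proof of Fact~\ref{fact:examples}}\label{app:examples}

For $\relu^{2d}$, we have $\sigma_e(u)=u^{2d}/2$ and $\sigma_o(u)=\sign(u)u^{2d}/2$, so that $\sigma_o^{(2d+1)}=(2d)!\,\delta_0$. For $\ray$, we have $\sigma_e(u)=(1-e^{-u^2})/2$ and $\sigma_o(u)=\sign(u)\sigma_e(u)$, so that
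\[
\sigma_o'''=2\delta_0+|u|(4u^2-6)e^{-u^2}.
\]
This proves the last assertion. For odd $t\ge p$, integrating by parts $p$ times gives
\[
c_t\sqrt{t!/(t-p)!}=\alpha\,\phi(0)\,h_{t-p}(0)+\hat g(t-p).
\]
Now $h_{2j}(0)^2=\binom{2j}j4^{-j}=\Omega(j^{-1/2})$ and $\sum_t\hat g(t)^2=O(1)$. Using $(a+b)^2\ge a^2/2-b^2$, we get
\[
\sum_{T\le t\le2T,\ t\text{ odd}}c_t^2\ge(2T)^{-p}\big(\Omega(\sqrt T)-O(1)\big).
\]
So \eqref{eq:rough} holds for all sufficiently large $A$.

It remains to compute the even coefficients of $\ray$. For $u\sim N(0,1)$ we have $\E[e^{-u^2}e^{zu-z^2/2}]=e^{-z^2/3}/\sqrt3$, and $e^{zu-z^2/2}=\sum_th_t(u)z^t/\sqrt{t!}$. Comparing coefficients, for $j\ge1$,
\[
|c_{2j}|=\frac{3^{-j}}{2\sqrt3}\binom{2j}j^{1/2},
\]
which lies between $3^{-j}/4$ and $(2/3)^j$.\qed

\subsection{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

The matrix $R_u=ue_0^T-e_0u^T$ is skew-symmetric, has operator norm $\|u\|_2$, and satisfies $\Phi(u)=\exp(R_u)e_0$. Let $L_u$ be the sum of the $t$ operators on $(\R^{n+1})^{\otimes t}$ that apply $R_u$ to one factor. Then $L_u$ is skew-symmetric and linear in $u$, its operator norm is at most $t\|u\|_2$, and $\Phi(u)^{\otimes t}=\exp(L_u)e_0^{\otimes t}$.

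For (i), take $P_t(u)=\sum_{i<n}L_u^ie_0^{\otimes t}/i!$. Since $\exp(zL_u)$ is orthogonal for real $z$, the integral form of the Taylor remainder has norm at most $(t\|u\|_2)^n/n!$.

For (ii), the sum equals $2^{-n}\big(I-\exp(\omega L_w)\big)^n\exp(\theta L_w)e_0^{\otimes t}$, and $I-\exp(\omega L_w)$ has operator norm at most $t\omega$.\qed

\end{document}
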